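# Multi-View Transfer Learning with Marginal Importance Weights: Tight Large Margin Bounds for Conditionally Independent Source Views

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A common way to transfer a classifier between domains is to weight the source examples by a density ratio. When examples have several views, the MVTL-LM method of Zhang, He, Liu, Si and Lawrence computes this ratio on the concatenated features and averages one linear score per view. This paper determines how far that design can go, and what is gained by changing it.

We assume that each of $M$ views is separable with margin $\gamma$, that the source has balanced classes and conditionally independent views, and that the density ratio is at most $B$. With $n$ source labels, put $\delta=\min\{1,1/(\gamma^2n)\}$. Suppose the learner is given the joint ratio and the ratios of all sets of at most $r\le\lfloor M/2\rfloor$ views. For fixed $M$, small $\gamma$, unrestricted dimension and a limited target sample, we prove that the minimax target error has order

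$$\min\left\{1,\;B\delta^{\lceil M/2\rceil},\;(B\delta^M)^{r/(r+\lfloor M/2\rfloor)}\right\}.$$

Ratios of larger sets give no further gain. For two views, the joint ratio leaves the error at $B\delta$, while the two per-view ratios lower it to $\sqrt B\,\delta$. Learners that output a linear classifier, MVTL-LM included, remain at $\min\{1,B\delta\}$ for every fixed $M$, whichever ratios they are given.

**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Theory, Algorithms

**Keywords:** Multi-View Learning, Covariate Shift, Importance Weights, Minimax Lower Bounds

## 1. INTRODUCTION

Under covariate shift, a region that is rare in the source domain can be common in the target domain. If the density ratio is bounded by $B$, a source error $\delta$ can become a target error $B\delta$. Multiple views offer some protection. A web page with unfamiliar text may still have familiar links, and a classifier that recognizes this can rely on the links.

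MVTL-LM [16] combines multiple views with importance weighting. It weights each source example by the density ratio of its concatenated features, penalizes disagreement between views, and predicts with the average of their linear scores. Its error bound (Theorem 3.3 of [16]) has a complexity term that view consistency can reduce, and a further term proportional to $B$. This leaves open whether multiple views can reduce the worst-case cost of the shift itself, and whether the joint ratio is the right information for doing so.

We answer both questions when every view has a margin and the source has balanced classes and conditionally independent views. The target views may be dependent. Weights are supplied to the learner, as in the analysis of [16]. The lower bounds allow unrestricted dimension, assume a small margin, and hold up to a stated number of target examples. Constants depend on $M$.

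The joint ratio does not improve the minimax rate, because an unweighted vote of the views already attains it. Ratios of small sets of views do improve it. A simple rule uses them to decide when a minority of views should overrule the majority (Theorem 3.1). No learner with the same information has a better rate (Theorem 3.2). The rate improves with each increase in the size of the sets up to $\lfloor M/2\rfloor$, and then stops improving. Averaged linear scores obtain none of these gains, even when the views are perfectly consistent (Theorem 3.3).

Section 2 reviews earlier work. Section 3 gives the model, the rule and the proofs. Section 4 compares the rates, and Section 5 concludes.

## 2. RELATED WORKS

### 2.1 Transfer Learning

Cortes, Mansour and Mohri [5] analyze importance-weighted risk minimization. Ben-David and Urner [2] prove lower bounds for adaptation with unlabeled target data, and Hanneke and Kpotufe [9] obtain minimax rates in the source and target sample sizes. For kernel regression with a bounded ratio, Ma, Pathak and Wainwright [13] attain the optimal rate, up to logarithms, without knowing the ratio. These works concern one view, so there is only one ratio to know.

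### 2.2 Multi-View Learning

Sufficient and conditionally independent views are the assumptions of co-training [3]. With abundant unlabeled data they make very few labels necessary [1]. Closest to our setting, Darnstädt, Simon and Szörényi [6] give nearly tight bounds for two such views in one domain without unlabeled data. We borrow from them the emphasis on resolving conflicts between views, and the use of hidden exceptional points in lower bounds. That a vote of independent classifiers raises their error to the power $\lceil M/2\rceil$ is a classical calculation.

### 2.3 Multi-View Transfer Learning

Besides [16], there are co-training algorithms for domain adaptation [4] and PAC-Bayesian upper bounds for multi-view adaptation [10]. Liu and Ziebart [12] use view-specific density ratios to control the influence of each view on a robust predictor, so the idea of judging a view by its own ratio is not new. Our contribution is the optimal rate as a function of which ratios are known. We know of no earlier minimax separation between joint and marginal ratios.

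### 2.4 Product Inequalities and Limited Independence

The upper bound uses the following case of Finner's inequality [8]. Let $X_1,\dots,X_u$ be independent. Let $\mathcal V$ be a family of index sets that contains each index exactly $q$ times, and let the event $G_V$ depend only on $(X_p)_{p\in V}$. Then

$$\Pr\Big(\bigcap_{V\in\mathcal V}G_V\Big)\le\prod_{V\in\mathcal V}\Pr(G_V)^{1/q}.\tag{1}$$

The lower bound exploits the fact that $r$-wise independent bits can all equal one far more often than independent bits do [14]. We need one reweighting that achieves this for two product measures simultaneously, and we construct it directly.

## 3. MULTI-VIEW TRANSFER LEARNING WITH MARGINAL WEIGHTS

### 3.1 Problem Statement and Notations

An example is $x=(x^{(1)},\dots,x^{(M)})$ with label $y\in\{-1,1\}$, where $M\ge2$ and each view lies in the unit ball of $\ell_2$. Our hard instances are finite-dimensional. The source and target distributions $P_S,P_T$ are *admissible* if the following hold.

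1. **Margin.** There are vectors with $\|w_*^{(p)}\|\le1$ such that $y\langle w_*^{(p)},x^{(p)}\rangle\ge\gamma$ for every $p$, almost surely under $P_S$.
2. **Independent source views.** Under $P_S$, the views are independent given $y$, and each class has probability at least $1/4$.
3. **Covariate shift.** $dP_T(x,y)=\beta(x)\,dP_S(x,y)$ with $0\le\beta\le B$, where $B\ge1$.

We call the views *perfectly consistent* if all $M$ scores $\langle w_*^{(p)},x^{(p)}\rangle$ are equal almost surely. The consistency penalty of [16] then vanishes at $w_*$.

The learner knows $\gamma$ and $B$. It receives $n\ge1$ labeled source examples and $m\ge0$ unlabeled target examples, all independent. Its error is the probability of misclassifying a fresh target example, averaged over the samples and any internal randomness. Write

$$d=\gamma^{-2},\qquad \delta=\min\{1,d/n\},\qquad a=\lfloor M/2\rfloor,\qquad b=\lceil M/2\rceil,$$

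and read $d/m$ as $\infty$ when $m=0$.

### 3.2 Marginal Weight Framework

For $V\subseteq[M]$, let $x^V$ denote the views in $V$. Their density ratio is the *marginal weight*

$$\beta_V(x)=\mathbf E_S[\beta(x)\mid x^V].$$

An *order-$r$ learner* is also given the function $\beta$ and the functions $\beta_V$ for $|V|\le r$. MVTL-LM with exact weights has order 0.

A density ratio is determined only almost everywhere, so the versions given to the learner are part of the instance. In each lower bound, the same functions serve every instance of the hard family. In particular, the learner knows the exact weights of all training and test examples.

With $\bar r=\min\{r,a\}$, the rate we establish is

$$\Phi_r=\min\Big\{1,\;B\delta^b,\;(B\delta^M)^{\bar r/(\bar r+a)}\Big\}.\tag{2}$$

### 3.3 Method

A set $V$ of views errs jointly with source probability $O(\delta^{|V|})$. Where $\beta_V\delta^{|V|}$ is small, these views are therefore reliable in the target domain as well. Table 1 lets such a set overrule the majority. It uses neither the joint weight nor the target sample.

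| Step | Operation |
|---|---|
| 1 | For each view $p$, let $w^{(p)}$ have minimum norm subject to $y_i\langle w^{(p)},x_i^{(p)}\rangle\ge1$ for all source examples. |
| 2 | If $\Phi_r=\min\{1,B\delta^b\}$, set $\tau=0$. Otherwise set $\tau=\Phi_r$. |
| 3 | On a test example, split the views by their votes $\operatorname{sign}\langle w^{(p)},x^{(p)}\rangle$. Let $U$ be the smaller group, or the positive group if the sizes are equal. |
| 4 | Let $j=\min\{r,\lvert U\rvert\}$. If $j\ge1$ and some $V\subseteq U$ of size $j$ has $\beta_V(x)\delta^j<\tau$, output the vote of $U$. |
| 5 | Otherwise output the vote of the other group. |

**Table 1: Voting with marginal weights.** We take $\operatorname{sign}0=1$.

### 3.4 Theoretical Analysis

#### 3.4.1 Error Bound

**THEOREM 3.1.** *For every admissible pair and every $r\ge0$, the rule in Table 1 has target error at most $2\cdot8^M M!\,\Phi_r$.*

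PROOF. We may assume $\Phi_r<1$, so that $\delta=d/n$.

*Leave-one-out errors.* We first recall a classical bound [11, 15]. Consider $n+1$ examples in one view. Their minimum-norm solution is $w=\sum_i\alpha_iy_ix_i$, with $\alpha_i\ge0$ and $\sum_i\alpha_i=\|w\|^2\le d$. Let $w'$ be the solution without example $i$, and suppose that $\zeta:=1-y_i\langle w',x_i\rangle\ge1$. Since $w$ is feasible for the smaller problem, $\langle w',w-w'\rangle\ge0$. Also $\zeta\le y_i\langle w-w',x_i\rangle$. Hence

$$\zeta^2\le\|w-w'\|^2\le\langle w,w-w'\rangle=\sum_k\alpha_k\big(1-y_k\langle w',x_k\rangle\big)\le\alpha_i\zeta .$$

Thus $\alpha_i\ge1$, and there are at most $d$ leave-one-out errors.

*Joint errors in the source.* Draw a test example from $P_S$. Condition on its label $y$ and on the training labels, of which $n_y$ equal $y$. The data of different views are then independent. Within a view, the test point is exchangeable with $n_y$ training points, so the view errs with probability at most $d/(n_y+1)$.

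For $N\sim\mathrm{Bin}(n,q)$,

$$\mathbf E\frac1{(N+1)^k}\le\mathbf E\frac{k!}{(N+1)\cdots(N+k)}\le\frac{k!}{(qn)^k}.$$

Therefore, if $W\subseteq[M]$ and the event $G$ depends only on the test views outside $W$,

$$\Pr\nolimits_S(\text{all views in }W\text{ err, and }G)\le M!\,(4\delta)^{|W|}P_S(G).\tag{3}$$

If $\tau=0$, a mistake requires at least $b$ wrong votes. By (3) and $\beta\le B$, its target probability is at most $8^MM!\,B\delta^b$, as required.

Now let $\tau=(B\delta^M)^{\bar r/(\bar r+a)}<1$, so that $r\ge1$.

*Mistakes in Step 4.* Here some nonempty $V$ with $|V|\le r$ errs in every view and has $\beta_V\delta^{|V|}<\tau$. By the margin assumption, $x^V$ determines $y$. Given the training set, this event thus depends only on $x^V$, and its target probability is the source integral of $\beta_V$ over it. By (3), the average of that integral is at most

$$\tau\delta^{-|V|}\cdot M!\,(4\delta)^{|V|}\le4^MM!\,\tau.$$

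*Mistakes in Step 5.* Fix the smaller group $U$, of size $u\le a$. All views outside $U$ err. If $u=0$, this has target probability at most $4^MM!\,B\delta^M\le4^MM!\,\tau$.

If $u\ge1$, let $j=\min\{r,u\}$. Every $j$-subset $V$ of $U$ has $\beta_V\ge\tau\delta^{-j}$; call this event $G$. Since $\mathbf E_S\beta_V=1$, Markov's inequality gives

$$P_S(\beta_V\ge\tau\delta^{-j}\mid y)\le4\delta^j/\tau .$$

Apply (1) conditionally on $y$. Because $\binom uj/\binom{u-1}{j-1}=u/j$, we get $P_S(G)\le(4\delta^j/\tau)^{u/j}$. Moreover $u/j\le a/\bar r$. By (3), the target probability is at most

$$B\,M!\,(4\delta)^{M-u}(4\delta^j/\tau)^{u/j}\le4^MM!\,B\delta^M\tau^{-a/\bar r}=4^MM!\,\tau .$$

Summing over at most $2^M$ sets $V$ and $2^M$ sets $U$ completes the proof. $\square$

The weights need not be exact. If each is known within a factor $K$, use the threshold $K\tau$. Step 4 then implies $\beta_V\delta^j<K^2\tau$ for the chosen $V$, and the analysis of Step 5 is unchanged. The bound grows by at most a factor $K^2$.

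#### 3.4.2 Lower Bound for All Learners

**THEOREM 3.2.** *For each $M\ge2$ there is $c_M>0$ with the following property. Let $\gamma\le1/5$, $B\ge1$, $n\ge1$ and $m,r\ge0$. Every order-$r$ learner has target error at least*

$$c_M\min\{\Phi_r,\,(d/m)^b\}$$

*on some admissible pair with perfectly consistent views. This holds even if the $m$ target examples are labeled.*

Each view will contain a few hidden points whose apparent class is wrong. The target makes half of the views meet such points simultaneously, in a way that no set of $r$ views reveals.

PROOF. *Step 1: parameters.* Put

$$\kappa=10^{-M^2},\qquad \varepsilon=\kappa\min\{\Phi_r,(d/m)^b\},\qquad\theta=\max\{\varepsilon^{a/\bar r},\,\varepsilon/B\},$$

omitting the first term of the maximum if $r=0$. Then $\theta\le\varepsilon\le\kappa$. Let $A=\{1,\dots,a\}$, and define

$$N_p=\begin{cases}\lfloor\theta^{-1/a}\rfloor,&p\in A,\\ \lfloor\theta^{-1/b}\rfloor,&p\notin A,\end{cases}\qquad \eta_p=\frac1{N_p},\qquad\rho_p=\min\{1,\delta/\eta_p\}.$$

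With $\omega=\varepsilon^{1/b}\le10^{-M}\min\{1,d/m\}$, we have

$$\theta^{1/a}\le\eta_p\le2\omega,\qquad\prod_p(1-\eta_p)\ge\tfrac12,\qquad\prod_{p\in A}\eta_p\in[\theta,2^a\theta],\qquad\prod_{p\notin A}\eta_p\in[\theta,2^b\theta].\tag{4}$$

Finally let $D=\lfloor d/18\rfloor$, so that $D\ge1$ and $D\ge d/36$.

*Step 2: the source.* View $p$ has two *cold* points $ye_0/\sqrt2$, with labels $y=\pm1$. It also has *hot* points

$$(se_0+e_{s,i,j})/\sqrt2,\qquad s\in\{-1,1\},\ i\in[D],\ j\in[N_p],$$

where the vectors $e$ are orthonormal. Call $s$ the *sign* of the point and $(p,s,i)$ its *group*.

Independently for each group, draw $J(p,s,i)$ uniformly from $[N_p]$. The point with that index is *flipped* and has label $-s$. The other points of the group have label $s$. The vector

$$w_*^{(p)}=\sqrt2\,\gamma\Big(e_0-2\sum_{s,i}s\,e_{s,i,J(p,s,i)}\Big)$$

gives each point a score of exactly $\gamma$ times its label. Its squared norm is $2\gamma^2(1+8D)\le1$. So the margin assumption and perfect consistency both hold.

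Under $P_S$ the label is uniform, and the views are independent given the label. With probability $1-\rho_p$, view $p$ is the cold point of that label. Otherwise it is uniform over the $DN_p$ hot points of that label. Thus

$$P_S(x,y)=\tfrac12\,\mu(x)\,\mathbf 1\{\text{every view of }x\text{ has label }y\text{ under }J\}.\tag{5}$$

Here $\mu(x)$ is the product of a factor $1-\rho_p$ for each cold view and $\rho_p/(DN_p)$ for each hot view. It does not depend on $J$.

Given the label $y$ and that all views are hot, let $P_y$ be the law of the sign pattern $\mathbf s\in\{-1,1\}^M$. Its coordinates differ from $y$ independently with probabilities $\eta_p$. Let $\mathbf s^*$ equal $-1$ on $A$ and $1$ elsewhere. By (4), $P_y(\mathbf s^*)\le2^M\theta$ for both labels.

*Step 3: a reweighting that $r$ views cannot detect.* Put $c=1/(4\cdot6^M)$ and $t=c(\varepsilon/\theta-1)$. We construct a function $h$ on sign patterns such that

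$$h(\mathbf s^*)=t,\qquad|h|\le1-\theta/\varepsilon\ \text{ elsewhere},\qquad \mathbf E_{P_y}[h\mid\mathbf s^V]=0\ \text{ for }|V|\le r,\ y=\pm1.\tag{6}$$

If $r\ge a$, then $\theta=\varepsilon$ and $h=0$ works. Suppose $r<a$. Let $H_y$ be the set of patterns that differ from $(y,\dots,y)$ in at most $r$ places. The sets $H_1$, $H_{-1}$ and $\{\mathbf s^*\}$ are disjoint.

Identify a pattern with the set $F$ on which it differs from $y$. By Möbius inversion, each polynomial $f$ of degree at most $r$ satisfies

$$f(F)=\sum_{E\subseteq F,\ |E|\le r}\ \sum_{E'\subseteq E}(-1)^{|E\setminus E'|}f(E').$$

This formula defines a linear map $L_y$ from signed measures on all patterns to signed measures on $H_y$. It preserves the integrals of these polynomials and has $\ell_1$ operator norm at most $3^M$.

We seek signed measures $\nu_y$ on $H_y$ satisfying

$$\nu_y=-L_y\Big(tP_y(\mathbf s^*)\mathbf 1_{\mathbf s^*}+\frac{P_y}{P_{-y}}\,\nu_{-y}\Big),\qquad y=\pm1.\tag{7}$$

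By (4), $P_{-y}\ge\theta^{r/a}/2$ on $H_{-y}$. Also $P_yP_{-y}\le\prod_p\eta_p\le2^M\theta^2$ everywhere. Hence, on $H_{-y}$,

$$\frac{P_y}{P_{-y}}\le2^{M+2}\theta^{2(a-r)/a}\le2^{M+2}\kappa^{2/a}\le\frac1{2\cdot3^M}.$$

The right side of (7) is therefore a contraction with factor $1/2$ in the norm $\max_y\|\nu_y\|_1$. Its fixed point satisfies

$$\|\nu_y\|_1\le2\cdot3^M\cdot t\cdot2^M\theta=(\varepsilon-\theta)/2 .$$

Set $h=\nu_y/P_y$ on $H_y$, set $h(\mathbf s^*)=t$, and set $h=0$ on the remaining patterns. Since $P_y\ge\theta^{r/a}/2\ge\varepsilon/2$ on $H_y$, the size bound in (6) holds. By (7), every polynomial of degree at most $r$ integrates to zero against $hP_y$. This gives the last part of (6).

The function $g=1+h$ now satisfies

$$0\le g\le\varepsilon/\theta,\qquad g(\mathbf s^*)\ge c\varepsilon/\theta,\qquad g\le2\ \text{ off }\mathbf s^*.\tag{8}$$

*Step 4: the target.* Define

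$$\beta(x)=\frac{g(\mathbf s(x))}{\prod_p\rho_p}\ \text{ if all views are hot},\qquad\beta(x)=0\ \text{ otherwise}.$$

By (6), $\mathbf E_S\beta=1$. Any nonempty set of views determines the label, so (6) also gives

$$\beta_V(x)=\frac{\mathbf 1\{\text{all views in }V\text{ are hot}\}}{\prod_{p\in V}\rho_p}\qquad(|V|\le r).$$

None of these functions depends on $J$.

It remains to check that $\beta\le B$. By (4), (8) and $\delta\le1$,

$$\beta\le\frac\varepsilon\theta\max\Big\{1,\frac{2^a\theta}{\delta^a}\Big\}\max\Big\{1,\frac{2^b\theta}{\delta^b}\Big\}\le\max\Big\{\frac\varepsilon\theta,\ \frac{2^M\varepsilon}{\delta^b},\ \frac{2^M\varepsilon\theta}{\delta^M}\Big\}.$$

The first term is at most $B$ by the choice of $\theta$. The second is at most $B$ because $\varepsilon\le\kappa B\delta^b$ and $2^M\kappa\le1$. For the third there are two cases.

- If $\theta=\varepsilon/B$, then $\varepsilon\theta\le\kappa^2B\delta^{2b}\le\kappa B\delta^M$.
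- If $\theta=\varepsilon^{a/\bar r}$, then $\varepsilon\theta=\varepsilon^{(\bar r+a)/\bar r}\le\kappa B\delta^M$ by (2).

So the pair is admissible for every $J$.

*Step 5: a few fixed points are often unobserved.* Fix $J$. A hot point of view $p$ has source probability

$$\frac{\rho_p\eta_p}{2D}\le\frac{\min\{2\omega,\delta\}}{2D}.$$

In the target, given the label, view $p$ is flipped with probability at most $2\eta_p+tP_y(\mathbf s^*)\le4\omega+\varepsilon\le5\omega$. This mass is shared equally by $D$ points. An unflipped hot point has target probability at most $1/(D(N_p-1))\le4\omega/D$.

Take any $3M$ or fewer hot points, each in a specified view. Let $q_S$ and $q_T$ be the probabilities that a source or target example contains one of them. The preceding bounds give

$$q_S,q_T\le\tfrac12,\qquad nq_S\le54M,\qquad mq_T\le18 .$$

Since $1-q\ge e^{-2q}$ on $[0,1/2]$, both samples miss all these points with probability at least $e^{-126M}$.

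*Step 6: the Bayes error.* Reveal the labels of the target sample. By (5), the likelihood of the data depends on $J$ only through agreement with the observed labels. The hidden indices are therefore independent given the data. In a group whose flipped point was not observed, the hidden index is uniform over the unobserved indices.

Fix an all-hot $x$ with pattern $\mathbf s^*$. In each view, take the point $x^{(p)}$, the cyclically next point of its group, and the flipped point of that group. By Step 5, none of these is observed with probability at least $e^{-126M}$.

On this event, each $x^{(p)}$ is flipped with posterior probability between $\eta_p$ and $1/2$. All views of $x$ have label $1$ when exactly those in $A$ are flipped. They all have label $-1$ when exactly those outside $A$ are flipped. By (4), each possibility has posterior probability at least $2^{-M}\theta$.

Whichever label the learner assigns to $x$, the expected contribution of $x$ to the target error is thus at least

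$$\tfrac12\,\beta(x)\mu(x)\cdot2^{-M}\theta\cdot e^{-126M}.$$

The sum of $\beta(x)\mu(x)$ over these $x$ is $g(\mathbf s^*)\ge c\varepsilon/\theta$. The error averaged over $J$ is therefore at least $2^{-M-1}e^{-126M}c\,\varepsilon$, and some $J$ attains this bound. $\square$

Theorems 3.1 and 3.2 match, with no logarithmic gap, whenever $\gamma\le1/5$ and $m\le d\,\Phi_r^{-1/b}$.

#### 3.4.3 Lower Bound for Linear Classifiers

The rule in Table 1 chooses which views to trust separately for each test example. A classifier of the form used in [16] cannot do this.

**THEOREM 3.3.** *Let $\gamma\le1/(3M+3)$. Consider any learner, of any order, whose output has the form $\operatorname{sign}\big(w_0+\sum_p\langle w^{(p)},x^{(p)}\rangle\big)$. On some admissible pair with perfectly consistent views, its target error is at least*

$$\frac{\min\{1,\,B\delta,\,d/m\}}{1024\,M(M+1)^2}.$$

PROOF. We adapt the standard argument based on unseen points [7]. Let

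$$\varepsilon=\min\{1,B\delta,d/m\},\qquad D=\Big\lfloor\frac d{8(M+1)^2}\Big\rfloor\ge\frac d{16(M+1)^2},\qquad\rho=\frac{\varepsilon D}{4MBd}.$$

Draw independent uniform signs $\sigma_{p,j}$ for $p\in[M]$ and $j\in[D]$. In the source, the label $y$ is uniform and the views are independent given $y$. With probability $1-\rho$, view $p$ is the cold point $ye_0/(2M)$. Otherwise it is the hot point $y(-e_0+\sigma_{p,j}e_j)/2$, with $j$ uniform. The vector

$$w_*^{(p)}=2M\gamma e_0+2(M+1)\gamma\sum_j\sigma_{p,j}e_j$$

has norm at most 1 and gives every point the score $\gamma y$.

Let $q\le M\rho\le1/(4B)$ be the source probability that exactly one view is hot. Put $\beta=B$ on that event, and $\beta=(1-Bq)/(1-q)\in[3/4,1]$ elsewhere. The pair is admissible. Every marginal weight depends only on which views are hot, so the weights carry no information about $\sigma$. In the target, all views are cold with probability at least $1/2$. For each $p$, only view $p$ is hot with probability at least $B\rho/2$.

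Call $j$ *unseen* if it occurs in no view of either sample. By a union bound, this fails with probability at most $(n+mB)M\rho/D\le1/2$. For unseen $j$, the signs $\sigma_{p,j}$ remain uniform given the data.

The examples $(x,1)$ and $(-x,-1)$ have equal target probability. If $\sum_p\langle w^{(p)},x^{(p)}\rangle\le0$, at least one of them is misclassified, whatever the value of $w_0$.

Let $u_p=\langle w^{(p)},e_0\rangle$. If $\sum_pu_p\le0$, the all-cold examples already give error at least $1/4$. Otherwise choose $p$ with the largest $u_p$, which is positive. Consider the positive example whose only hot view is $p$, with index $j$. Its linear score is

$$-\frac{u_p}2+\frac1{2M}\sum_{k\ne p}u_k+\frac{\sigma_{p,j}}2\langle w^{(p)},e_j\rangle\ \le\ \frac{\sigma_{p,j}}2\langle w^{(p)},e_j\rangle .$$

For unseen $j$, this is nonpositive with conditional probability at least $1/2$.

In either case, the conditional expected error is at least $B\rho/8$ times the fraction of unseen indices. The average error is at least $B\rho/16=\varepsilon D/(64Md)$, which proves the claim. $\square$

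By (3), a hard-margin classifier trained on a single view has target error at most $4B\delta$. Hence, for fixed $M$, $\gamma\le1/(3M+3)$ and $m\le d/\min\{1,B\delta\}$, the best worst-case rate for linear classifiers is $\min\{1,B\delta\}$. No choice of loss, regularizer, consistency penalty or weights in the framework of [16] improves it. View consistency can still help on particular distributions, as the data-dependent bound of [16] allows.

## 4. COMPARISONS

Table 2 lists the optimal rates for two, three and four views.

| Learner | $M=2$ | $M=3$ | $M=4$ |
|---|---|---|---|
| Linear output, all weights | $B\delta$ | $B\delta$ | $B\delta$ |
| Any output, joint weight only | $B\delta$ | $B\delta^2$ | $B\delta^2$ |
| Any output, order 1 | $\sqrt B\,\delta$ | $\min\{B\delta^2,\sqrt{B\delta^3}\}$ | $\min\{B\delta^2,(B\delta^4)^{1/3}\}$ |
| Any output, all weights | $\sqrt B\,\delta$ | $\min\{B\delta^2,\sqrt{B\delta^3}\}$ | $\sqrt B\,\delta^2$ |

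**Table 2: Minimax target error up to constants.** Entries are capped at 1 and assume the ranges of $\gamma$ and $m$ given in Section 3.4.

We draw three conclusions from these rates.

1. **Per-view weights reduce the label cost of the shift.** Take $m=0$ and a fixed, sufficiently small target error. Linear classifiers need order $B/\gamma^2$ source labels. General learners with the joint weight need order $B^{1/\lceil M/2\rceil}/\gamma^2$. With per-view weights, order $B^{1/M}/\gamma^2$ is necessary and sufficient.

2. **Every order up to $\lfloor M/2\rfloor$ matters.** For $B=\delta^{1-M}$, the rate is $\Phi_r=\delta^{\bar r/(\bar r+a)}$. Its exponent increases strictly from $0$ to $1/2$ as $r$ goes from $0$ to $a$.

3. **The joint weight cannot replace the marginal weights.** To compute $\beta_V$ from $\beta$, one must average over the other views given $x^V$. That conditional distribution depends on the label, which is the quantity being predicted.

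## 5. CONCLUSIONS

For large margin views that are conditionally independent in a source with balanced classes, we have found the minimax target error at every order of known importance weights. The bounds match for a fixed number of views, a small margin and a limited target sample. In this regime, a method that keeps the averaged linear score of MVTL-LM stays at the single-view rate. A method that keeps only its joint weight does no better than an unweighted vote. Changing both gives a strictly better rate, attained by per-view support vector machines and one threshold test.

The results assume noise-free labels and supplied weights, and we have not optimized the dependence on $M$. The optimal rates with label noise, with larger target samples, or with weights estimated from data remain open.

## 6. REFERENCES

[1] M.-F. Balcan and A. Blum. A discriminative model for semi-supervised learning. *Journal of the ACM*, 57(3), 2010.

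[2] S. Ben-David and R. Urner. On the hardness of domain adaptation and the utility of unlabeled target samples. In *ALT*, 2012.

[3] A. Blum and T. Mitchell. Combining labeled and unlabeled data with co-training. In *COLT*, 1998.

[4] M. Chen, K. Q. Weinberger, and J. Blitzer. Co-training for domain adaptation. In *NIPS*, 2011.

[5] C. Cortes, Y. Mansour, and M. Mohri. Learning bounds for importance weighting. In *NIPS*, 2010.

[6] M. Darnstädt, H. U. Simon, and B. Szörényi. Supervised learning and co-training. In *ALT*, pages 425–439, 2011.

[7] A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82(3), 1989.

[8] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20(4), 1992.

[9] S. Hanneke and S. Kpotufe. On the value of target data in transfer learning. In *NeurIPS*, 2019.

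[10] M. Hennequin, K. Benabdeslem, and H. Elghazel. PAC-Bayesian domain adaptation bounds for multi-view learning. arXiv:2401.01048.

[11] T. Jaakkola and D. Haussler. Probabilistic kernel regression models. In *AISTATS*, 1999.

[12] A. Liu and B. D. Ziebart. Robust covariate shift prediction with general losses and feature views. arXiv:1712.10043.

[13] C. Ma, R. Pathak, and M. J. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. *Annals of Statistics*, 51(2), 2023.

[14] R. Peled, A. Yadin, and A. Yehudayoff. The maximal probability that $k$-wise independent bits are all 1. *Random Structures & Algorithms*, 38(4), 2011.

[15] V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

[16] D. Zhang, J. He, Y. Liu, L. Si, and R. D. Lawrence. Multi-view transfer learning with a large margin approach. In *KDD*, 2011.
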